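\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\En}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title[How dense can an SINR network be?]
{How Dense Can an SINR Network Be?\\
Link Counts and Largest Cliques under Arbitrary Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}
We study signal-to-interference-plus-noise ratio (SINR) networks in $\R^d$ with path loss $r^{-\ell}$, constant threshold $\tau$, constant interference factor $\gamma$, and arbitrary positions and powers. Degrees are known to be at most $K=1/(\tau\gamma)$. We show that, as $K\to\infty$, the largest mean degree has order only $K^{d/\ell}$ for $\ell>d$ and $K/\log K$ for $\ell=d$. We then find the size of the largest possible clique: asymptotically for $\ell\ge d$ in every dimension, asymptotically for every $\ell$ in the plane, and through an exact threshold formula on the line. In the plane it is asymptotic to $(1-\ell/2)K$, $K/\log K$ or $\pi(K/\Lambda)^{2/\ell}$ according as $\ell<2$, $\ell=2$ or $\ell>2$. Here $\Lambda$ is the infimum of the maximal interference over periodic patterns of unit density and unit power. The case $\ell<2$ rests on a Santal\'o-type inequality for Riesz energies of norms on $\C^2$. It also follows that, for $\ell>d$, the empirical connectivity measure of an interference-limited uniform Poisson network has mass at most a constant times that of the empirical power measure, in every realization.
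\end{quote}

\medskip
\noindent\textit{Keywords:} SINR network, power control, empirical connectivity measure, clique number, Riesz energy, complex interpolation.

\smallskip
\noindent\textit{AMS Subject Classification:} 05C35, 31C20, 52A40, 60F10.

\section{Introduction and Background}

\subsection{Introduction}
In an SINR network, two devices are linked when each hears the other above the noise and the combined signals of all devices. The quantity $K=1/(\tau\gamma)$ measures how much interference a receiver tolerates. The mean degree can diverge only if $K\to\infty$.

Sakyi-Yeboah, Andam, Asiedu and Doku-Amponsah \cite{SAAD} consider this super-critical regime, with singular path loss and unequal powers. They state a large deviation principle for the empirical connectivity measure, and a McMillan theorem counting the networks whose connectivity measure is near a given one. Their rate function gives a finite cost to every multiple of the typical connectivity measure, however large. This suggests a question that comes before any probability estimate. \emph{Do such networks exist? If the positions and the powers may be chosen freely, how many links can there be, and how many devices can be linked pairwise?}

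The best earlier general bound that we know is that of Dousse, Baccelli and Thiran \cite{DBT}: every degree is at most $K$. See \cite{To} for its role in SINR percolation. For a single device it cannot be improved. Indeed, give fewer than $K$ devices powers proportional to $|x_i|^\ell$, and put a much stronger device at the origin.

We show that for $\ell\ge d$ this bound has the wrong order for the mean degree, the chromatic number and the clique number. For the clique number we find the asymptotic constant whenever $\ell\ge d$ or $d\le2$. Our extremal networks are stereographic images of evenly spread points on a sphere, with power $(1+|x|^2)^{\ell/2}$ at $x$.

Several ideas come from elsewhere. Packing arguments for wireless networks go back to \cite{GK}, and multiplying two SINR inequalities to cancel the powers is standard in link scheduling; see \cite{Ke}. For $\ell\ge d$ we use the energy asymptotics of Hardin and Saff \cite{HS} and reduce the clique problem to an inequality of Chen \cite{Ch}. For $\ell<2=d$ we follow the plan of Cordero-Erausquin \cite{CE}, who derived Santal\'o's inequality from complex interpolation and a theorem of Berndtsson \cite{Be} on volumes. The new ingredient is a counterpart of that theorem for Riesz energy. Concavity of Riesz capacity under Minkowski addition, a different operation, is studied in \cite{NR,CL}. On the line we use the cyclic geometric means of Ogranovich \cite{Og}, whose bound on ratios of Pl\"ucker coordinates corresponds to the limit $\ell\to\infty$ of our formula.

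Section~\ref{main} states the results. Sections~\ref{S3}--\ref{S6} prove the theorems, Section~\ref{S7} proves the corollaries, and Section~\ref{S8} records what remains open.

\subsection{Background}
Fix $d\ge1$ and $\ell>0$. Let $\tau,\gamma>0$ and $N_0\ge0$ be constants, and put $K=1/(\tau\gamma)$.
\begin{itemize}
\item A \emph{network} consists of $n\ge2$ distinct points $x_i\in\R^d$ with powers $\eta_i>0$.
\item The interference at $x_j$ is $I_j=\sum_{i\ne j}\eta_i|x_i-x_j|^{-\ell}$.
\item The pair $\{i,j\}$ belongs to the set $E$ of links if
\[
\eta_i|x_i-x_j|^{-\ell}\ge\tau(N_0+\gamma I_j)\quad\text{and}\quad
\eta_j|x_i-x_j|^{-\ell}\ge\tau(N_0+\gamma I_i).
\]
\end{itemize}
As in \cite{SAAD}, the wanted signal is counted in $I_j$. Leaving it out, as in \cite{DBT}, gives the same model with $K=1+1/(\tau\gamma)$.

Define the \emph{load} of a network by
\[
L=\max_{i\ne j}\ I_j|x_i-x_j|^\ell/\eta_i .
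\]
A complete network has $L\le K$. Conversely, a network with $L<K$ becomes complete when all powers are multiplied by a large constant, and for $N_0=0$ the condition $L\le K$ suffices. The load is invariant under similarities of $\R^d$, and deleting a device does not increase it. Let $K_n$ be the infimum of $L$ over networks with $n$ devices, and $K_n^{=}$ the infimum over those with equal powers. Then a clique of size $n$ can occur if $K>K_n$, and cannot occur if $K<K_n$.

Let $\omega_d$ be the volume of the unit ball. For $\ell\ge d$ we use the asymptotically inverse functions
\[
\varphi(n)=\begin{cases}n^{\ell/d},&\ell>d,\\ n\log n,&\ell=d,\end{cases}
\qquad
\kappa(K)=\begin{cases}K^{d/\ell},&\ell>d,\\ K/\log K,&\ell=d.\end{cases}
\]
The \emph{potentials} of a set $X\subset\R^d$ are the sums $\sum_{y\in X\setminus\{x\}}|x-y|^{-\ell}$, $x\in X$. By \cite[Theorem 2.1]{HS}, for $\ell\ge d$ there is a constant $C_{\ell,d}\in(0,\infty)$, with $C_{d,d}=\omega_d$, such that every compact $A\subset\R^d$ of positive volume satisfies
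\begin{equation}\label{HS}
\min_{y_1,\dots,y_m\in A}\frac1m\sum_{i\ne j}|y_i-y_j|^{-\ell}\sim C_{\ell,d}\,|A|^{-\ell/d}\varphi(m)\qquad(m\to\infty).
\end{equation}
Let $M(T)$ be the largest size of a subset of the closed unit ball with mean potential at most $T$. For $\ell\ge d$ and fixed $r>0$, \eqref{HS} gives
\begin{equation}\label{M}
M(Kr^\ell)\sim\omega_dr^d\,C_{\ell,d}^{-d/\ell}\kappa(K)\qquad(K\to\infty).
\end{equation}

For $\ell>d$, let $\Lambda=\Lambda_{\ell,d}$ be the infimum of the largest potential over periodic sets with one point per unit volume. For $\ell=d$ put $\Lambda=\omega_d$. Cutting large cubes out of periodic sets shows that $\Lambda\ge C_{\ell,d}$. For $\ell>d$, both constants equal the potential of the unit-density lattice $\Z$, $E_8$ or Leech when $d=1$, $8$ or $24$; see \cite{HS,CKMRV}. The preprint \cite{OA} gives the same for the triangular lattice when $d=2$. None of our proofs uses these evaluations.

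\section{Main Results}\label{main}

The first theorem bounds the number of links.

\begin{theorem}\label{links}
\begin{itemize}
\item[(i)] For every $\ell>0$, every nonempty induced subgraph of an SINR network has a vertex of degree less than $2M(K)$. Hence $|E|\le2M(K)n$, and the chromatic number is at most $2M(K)$.
\item[(ii)] Let $\ell\ge d$, and let $D(K)$ be the supremum of the mean degree $2|E|/n$ over all networks. Then, as $K\to\infty$,
\[
(1-o(1))\,\omega_d\Lambda^{-d/\ell}\kappa(K)\le D(K)\le(4+o(1))\,\omega_dC_{\ell,d}^{-d/\ell}\kappa(K).
\]
\end{itemize}
\end{theorem}

For complete networks we obtain sharp constants. Put
\[
V_d=\int_{\R^d}\frac{dx}{(1+|x|^2)^{d}},\qquad V_d^{=}=\int_{|x|\le1}\frac{dx}{(1+|x|)^{d}}.
\]

\begin{theorem}\label{short}
Let $\ell\ge d$. Then, as $n\to\infty$,
\[
K_n\sim\Lambda V_d^{-\ell/d}\varphi(n),\qquad K_n^{=}\sim\Lambda(V_d^{=})^{-\ell/d}\varphi(n).
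\]
If networks with $n$ devices have loads $(1+o(1))K_n$, then after suitable translations and dilations $\frac1n\sum_i\delta_{x_i}$ converges weakly to $V_d^{-1}(1+|x|^2)^{-d}dx$.
\end{theorem}

\begin{theorem}\label{plane}
Let $d=2$ and $0<\ell<2$. Then $K_n\sim2n/(2-\ell)$ as $n\to\infty$.
\end{theorem}

Theorem~\ref{plane} depends on the next inequality. Write $[u,v]=u_1v_2-u_2v_1$ for $u,v\in\C^2$. Let $P$ be a complex norm on $\C^2$. For points $x=\C u$ and $y=\C v$ of the projective line $\C\mathbb P^1$, put
\[
G_P(x,y)=\ell\log\frac{P(u)P(v)}{|[u,v]|},\qquad
\En(P)=\inf_\mu\iint e^{G_P}\,d\mu\,d\mu ,
\]
where $\mu$ runs over the probability measures on $\C\mathbb P^1$.

\begin{theorem}\label{santalo}
Let $0<\ell<2$. If complex norms $P,P'$ on $\C^2$ satisfy $|[u,v]|\le P(u)P'(v)$ for all $u,v$, then
\[
\En(P)\,\En(P')\ge\Big(\frac2{2-\ell}\Big)^2 .
\]
Equality holds when both are the standard Euclidean norm.
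\end{theorem}

On the line there is an exact answer.

\begin{theorem}\label{line}
Let $d=1$. For every $\ell>0$ and $n\ge2$ the infimum $K_n$ is attained, and
\[
K_n=\sin^\ell\Big(\frac{\pi\lfloor n/2\rfloor}{n}\Big)\sum_{k=1}^{n-1}\sin^{-\ell}\Big(\frac{\pi k}{n}\Big).
\]
For example, $K_n=(n^2-1)/3$ when $\ell=2$ and $n$ is even.
\end{theorem}

\begin{cor}\label{clique}
As $K\to\infty$, the size of the largest clique that can occur in a planar SINR network is asymptotic to
\[
(1-\ell/2)K\quad(\ell<2),\qquad \frac K{\log K}\quad(\ell=2),\qquad \pi\Big(\frac K\Lambda\Big)^{2/\ell}\quad(\ell>2).
\]
For every $\ell\ge2$, its ratio to the largest size possible with equal powers tends to $1/(2\log2-1)\approx2.59$.
\end{cor}

We return to random networks. Let the devices form a Poisson process of intensity $\lambda$ on $[0,1]^d$, with independent exponential powers of fixed mean. The constants $\tau,\gamma,N_0$ may depend on $\lambda$. Let $a_\lambda=2\mathbb E|E|/\lambda^2$ be the mean link probability. With $z_i=(x_i,\eta_i)$, the empirical power and connectivity measures of \cite{SAAD} are
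\[
U_1^\lambda=\frac1\lambda\sum_i\delta_{z_i},\qquad
U_2^\lambda=\frac1{\lambda^2a_\lambda}\sum_{\{i,j\}\in E}\big(\delta_{(z_i,z_j)}+\delta_{(z_j,z_i)}\big).
\]
We write $\|\cdot\|$ for total mass.

\begin{cor}\label{poisson}
Suppose that $\ell>d$, $2\le K\le\lambda^{\ell/d}$ and $N_0\le\gamma\lambda^{\ell/d}$. Then $\lambda a_\lambda\asymp K^{d/\ell}$. There is a constant $A$, depending only on $d$, $\ell$ and the mean power, such that $\|U_2^\lambda\|\le A\|U_1^\lambda\|$ in every realization. In particular, if $(U_1^\lambda,U_2^\lambda)$ satisfies a large deviation principle at any speed, in a topology for which total mass is continuous, then its rate function is infinite on $\{(\mu,\nu):\|\nu\|>A\|\mu\|\}$.
\end{cor}

\begin{remark}
The relative entropy rate function of \cite[Theorem 2.1(ii)]{SAAD} is finite at all positive multiples of the typical connectivity measure, so it cannot govern the networks of Corollary~\ref{poisson}. Its derivation treats the links as independent given the marked points, whereas the SINR rule determines them.
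\end{remark}

\section{Proof of Theorem~\ref{links} by Inversion}\label{S3}

Define the \emph{range} of device $j$ by $\rho_j=(K\eta_j/I_j)^{1/\ell}$. It scales like a length. Multiplying the two link inequalities gives
\begin{equation}\label{range}
|x_i-x_j|^2\le\rho_i\rho_j\qquad\text{for }\{i,j\}\in E .
\end{equation}

\begin{lemma}\label{count}
Let $S$ be a set of devices with $\rho_j\ge\max(1,|x_j|^2)$ for all $j\in S$, and let $r>0$. At most $M(Kr^\ell)$ of them lie in any closed ball of radius $r$, and at most $M(Kr^\ell)$ lie in $\{|x|\ge1/r\}$.
\end{lemma}

\begin{proof}
Suppose that $m$ points $y_j$ in a ball of radius $r$ carry weights $p_j>0$ with
\begin{equation}\label{weights}
\sum_{i\ne j}p_i|y_i-y_j|^{-\ell}\le Kp_j\qquad\text{for all }j.
\end{equation}
Divide by $p_j$, sum over $j$, and use $p_i/p_j+p_j/p_i\ge2$. This shows that the mean potential is at most $K$, so $m\le M(Kr^\ell)$.

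For the devices in a ball, \eqref{weights} holds with $y_j=x_j$ and $p_j=\eta_j$, because $\rho_j\ge1$. For the devices in $\{|x|\ge1/r\}$, take $y_j=x_j/|x_j|^2$ and $p_j=\eta_j|x_j|^{-\ell}$. Then $|y_j|\le r$ and $|y_i-y_j|=|x_i-x_j|/(|x_i||x_j|)$. The left side of \eqref{weights} is therefore at most
\[
|x_j|^\ell I_j=Kp_j\big(|x_j|^2/\rho_j\big)^\ell\le Kp_j.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{links}(i)}
In the given subgraph choose a device of least range. Translate and dilate so that it is at the origin and has range $1$; this preserves \eqref{range}. The device and its neighbours in the subgraph then satisfy the hypothesis of Lemma~\ref{count}. Taking $r=1$, they number at most $2M(K)$. Removing such devices one at a time gives the bounds on $|E|$ and on the chromatic number.

\subsection{Proof of Theorem~\ref{links}(ii)}
The upper bound follows from (i) and \eqref{M}. For the lower bound fix $\eps>0$. If $\ell>d$, let $X$ be a periodic set of density one with potentials at most $(1+\eps)\Lambda$. If $\ell=d$, let $X=\Z^d$, and recall that
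\begin{equation}\label{logsum}
\sum_{z\in\Z^d,\ 0<|z|\le R}|z|^{-d}\sim\omega_d\log R^d .
\end{equation}
Put devices with a large common power at the points of $X\cap[0,K^{1/d}]^d$. Define $r$ by $r^d=((1+2\eps)\Lambda)^{-d/\ell}\kappa(K)$. For large $K$, all pairs within distance $r$ are linked. Since $r\to\infty$ and $r=o(K^{1/d})$, the mean degree is at least $(1-o(1))\omega_dr^d$. Let $\eps\to0$. \qed

\section{Proof of Theorem~\ref{short} by Localization and Rearrangement}\label{S4}

\subsection{The construction}
Let $a,b$ be positive continuous functions on a closed ball $\Omega$ such that $|x-y|\le a(x)b(y)$ for $x,y\in\Omega$. Fix $\eps>0$ and take $X$ as in the last proof. Choose finitely many disjoint closed cubes $Q\subset\Omega$, on each of which $a$ and $b$ vary by a factor of at most $1+\eps$. Write $a_Q,b_Q$ for the values at the centre of $Q$. The cubes can be chosen so that
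\[
V:=\sum_Q|Q|(a_Qb_Q)^{-d}\ge(1-\eps)\int_\Omega(ab)^{-d}.
\]
For large $m$, put devices at the points of $Q\cap(V/m)^{1/d}a_Qb_QX$ for each $Q$, with powers $a(x_i)^\ell$. There are $(1+o(1))m$ of them.

At a device $x_j\in Q$, the other cubes contribute $O(m)=o(\varphi(m))$ to the interference. By the choice of $X$, or by \eqref{logsum} if $\ell=d$, we get for large $m$
\[
I_j\le(1+O(\eps))\,b_Q^{-\ell}\Lambda V^{-\ell/d}\varphi(m).
\]
Hence $L\le\max_jb(x_j)^\ell I_j\le(1+O(\eps))\Lambda V^{-\ell/d}\varphi(m)$. Take $m=\lceil(1+\eps)n\rceil$ and delete the surplus devices.

The choice $a=b=(1+|x|^2)^{1/2}$ on large balls gives the upper bound for $K_n$. The choice $a=1$, $b=1+|x|$ on the unit ball gives the upper bound for $K_n^{=}$.

\subsection{Two lemmas}

\begin{lemma}\label{cube}
Any $m$ points in a cube of side $h$ have largest potential at least $(1-o(1))\Lambda h^{-\ell}\varphi(m)$, as $m\to\infty$.
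\end{lemma}

\begin{proof}
We may take $h=1$. For $\ell=d$ use \eqref{HS}. For $\ell>d$, let $T$ be the largest potential and repeat the points with period $1+\delta$ in each coordinate. The resulting set has density $m(1+\delta)^{-d}$ and potentials at most $T+c_\delta m$. Thus $T+c_\delta m\ge\Lambda(1+\delta)^{-\ell}m^{\ell/d}$. Let $m\to\infty$ and then $\delta\to0$.
\end{proof}

We need two classical inequalities with their equality cases.
\begin{itemize}
\item \emph{Brunn--Minkowski} (see \cite{Ga}). Compact sets of positive volume satisfy $|A+B|^{1/d}\ge|A|^{1/d}+|B|^{1/d}$, with equality only for homothetic convex bodies.
\item \emph{Pr\'ekopa--Leindler.} If nonnegative integrable functions on $\R$ satisfy $F(u)G(v)\le H(\frac{u+v}2)^2$ for all $u,v$, then $\int F\int G\le(\int H)^2$. If the two sides are equal and positive, then $F$ is almost everywhere a multiple of a translate of $H$ \cite{Du}.
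\end{itemize}
The inequality in (i) below is due to Chen \cite{Ch}. We include a proof because we need the equality case. The logarithmic substitution in it is Ball's \cite{Ba}.

\begin{lemma}\label{chen}
Let $f\ge0$ be bounded, with $0<\int f<\infty$.
\begin{itemize}
\item[(i)] If $f(x)f(y)|x-y|^{2d}\le1$ for all $x,y$, then $\int f\le V_d$. Equality forces $f(x)=s^d(s^2+|x-z|^2)^{-d}$ almost everywhere, for some $s>0$ and $z\in\R^d$.
\item[(ii)] If $f(x)|x-y|^d\le1$ whenever $f(y)>0$, then $\int f\le V_d^{=}$.
\end{itemize}
\end{lemma}

\begin{proof}
Both hypotheses are invariant under $f\mapsto s^df(s\,\cdot)$. Let $f^*(r)$ be the value at radius $r$ of the symmetric decreasing rearrangement of $f$. When $f^*(r)>0$, the closure $A_r$ of $\{f\ge f^*(r)\}$ is compact and has volume at least $\omega_dr^d$.

(i) The set $A_r-A_s$ lies in the centred ball of radius $(f^*(r)f^*(s))^{-1/(2d)}$. So Brunn--Minkowski gives
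\[
f^*(r)f^*(s)(r+s)^{2d}\le1 .
\]
Put $F(u)=e^{du}f^*(e^u)$ and $H(u)=(2\cosh u)^{-d}$. The last inequality reads $F(u)F(-v)\le H(\frac{u+v}2)^2$. Hence $\int f=d\omega_d\int F\le d\omega_d\int H=V_d$.

In the case of equality, $F$ is a translate of $H$. After a dilation, $f^*(r)=(1+r^2)^{-d}$. Then $A_r-A_{1/r}$ lies in the centred ball of radius $r+1/r$, so equality holds in Brunn--Minkowski. Thus $A_r$ and $A_{1/r}$ are balls of radii $r$ and $1/r$ with a common centre $z_r=z_{1/r}$. The inclusion for $A_r-A_{1/t}$ now gives
\[
|z_r-z_t|\le\sqrt{(r+1/t)^2+(1-r/t)^2}-(r+1/t).
\]
The right side is locally $O(|r-t|^2)$, so $z_r$ is constant. This proves (i).

(ii) The set $\{f>0\}$ is bounded, and we dilate so that its volume is $\omega_d$. Let $B$ be its closure. For $r<1$, the set $A_r-B$ lies in the centred ball of radius $f^*(r)^{-1/d}$. So $f^*(r)\le(1+r)^{-d}$ for $r<1$, while $f^*(r)=0$ for $r>1$.
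\end{proof}

\subsection{The lower bound and the limit shape}
Take networks with $n\to\infty$ devices and loads $L_n=O(\varphi(n))$. They are complete for $K=L_n$ and $N_0=0$, so $n\le2M(L_n)$ by Theorem~\ref{links}. In view of \eqref{M}, we may pass to a subsequence along which
\[
L_n\sim\Lambda V^{-\ell/d}\varphi(n)\qquad\text{for some }V\in(0,\infty).
\]
We must show that $V\le V_d$, and that $V\le V_d^{=}$ if the powers are equal.

Translate and dilate so that a device of least range is at the origin and has range $1$. Put $\mu_n=\frac Vn\sum_i\delta_{x_i}$. By Lemma~\ref{count} and \eqref{M}, the upper limit of the $\mu_n$-mass of a ball of radius $r$, or of $\{|x|\ge1/r\}$, is $O(r^d)$. So a further subsequence converges weakly to $f\,dx$, where $f$ is bounded and $\int f=V$. Set $f=0$ off its Lebesgue set.

Let $Q,Q'$ be cubes of side $h$ at distance $R>0$, both of positive $f$-mass. Let $\eta_Q$ be the least power and $I_Q$ the greatest interference among the devices in $Q$. The cube $Q$ holds $(1+o(1))nV^{-1}\int_Qf$ devices, so Lemma~\ref{cube} gives
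\begin{equation}\label{local}
I_Q\ge(1-o(1))\,\eta_QL_n\Big(h^{-d}\int_Qf\Big)^{\ell/d},
\end{equation}
and likewise for $Q'$. By the definition of the load, $I_QR^\ell\le L_n\eta_{Q'}$ and $I_{Q'}R^\ell\le L_n\eta_Q$. Multiplying these and using \eqref{local}, we obtain
\[
\Big(h^{-d}\int_Qf\Big)\Big(h^{-d}\int_{Q'}f\Big)R^{2d}\le1 .
\]
Shrinking the cubes to Lebesgue points gives the hypothesis of Lemma~\ref{chen}(i). Hence $V\le V_d$.

Suppose that the powers are equal. Every $y$ with $f(y)>0$ is a limit of device positions, so $I_Q\operatorname{dist}(y,Q)^\ell\le(1+o(1))L_n\eta_Q$. With \eqref{local} this gives the hypothesis of Lemma~\ref{chen}(ii). Hence $V\le V_d^{=}$.

Finally, if $L_n\sim K_n$ then $V=V_d$. By the equality case of Lemma~\ref{chen}(i), every subsequential limit of the tight sequence $\mu_n$ is the image of $(1+|x|^2)^{-d}dx$ under a translation and a dilation. This gives the limit shape. \qed

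\section{Proof of Theorems~\ref{plane} and \ref{santalo} by Complex Interpolation}\label{S5}

Throughout this section $0<\ell<2$. Identify $\C\mathbb P^1$ with a round sphere of diameter one, with normalized area measure $\sigma$. For unit vectors $u,v$, the chordal distance between $\C u$ and $\C v$ is $|[u,v]|$. Under $\sigma$ its square is uniform on $[0,1]$, so
\begin{equation}\label{round}
\int|[u,v]|^{-\ell}\,d\sigma(v)=\frac2{2-\ell}.
\end{equation}

\subsection{Convexity of the energy}
Call a family of norms $P_t$ \emph{smooth} if $P_t(u)$ is smooth in $(t,u)$, for $t$ in an open interval and $u\ne0$.

\begin{lemma}\label{equil}
For a smooth family, $\En(P_t)$ is attained by a measure $\mu_t=m_t\sigma$ whose density is strictly positive and smooth in $(t,x)$. For the Euclidean norm the energy is attained by $\sigma$.
\end{lemma}

\begin{proof}
Represent points by unit vectors, and let $\mathcal Rg(u)=\int|[u,v]|^{-\ell}g(v)\,d\sigma(v)$. By the Funk--Hecke formula, $\mathcal R$ multiplies spherical harmonics of degree $j$ by
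\[
\frac{\Gamma(1-\ell/2)\,\Gamma(j+\ell/2)}{\Gamma(\ell/2)\,\Gamma(j+2-\ell/2)}\asymp(1+j)^{\ell-2}.
\]
So $\mathcal R$ is positive definite and is an automorphism of $C^\infty$. In particular, $g_t=\mathcal R^{-1}(P_t^{-\ell})$ is smooth in $(t,x)$. We now drop the index $t$.

We claim that $g>0$. By a unitary change of coordinates, it is enough to check this at $(1,0)$. In the chart $z\mapsto(1,z)$, the equation for $g$ becomes
\[
w(z):=P(1,z)^{-\ell}=\int_\C|z-y|^{-\ell}\nu(y)\,dy,\qquad \nu(y)=\pi^{-1}(1+|y|^2)^{\ell/2-2}g(y).
\]
The kernel $|z|^{-\ell}$ is a positive multiple of the fundamental solution of $(-\Delta)^{1-\ell/2}$ in the plane \cite{La}. Hence, for some $c>0$,
\[
\nu(0)=c\ \mathrm{p.v.}\!\int_\C\big(w(0)-w(z)\big)|z|^{\ell-4}\,dz .
\]
Choose a linear functional $\xi$ with $|\xi|\le P$ and $|\xi(1,0)|=P(1,0)$. Put $w_0(z)=|\xi(1,z)|^{-\ell}$, so that $w_0\ge w$ and $w_0(0)=w(0)$. The function $w_0$ is either constant or a multiple of $|z-y_0|^{-\ell}$ with $y_0\ne0$. In both cases the principal value above vanishes when $w$ is replaced by $w_0$. Also $w_0\not\equiv w$, since $w$ is bounded and tends to zero at infinity. Therefore
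\[
\nu(0)=c\int_\C(w_0-w)|z|^{\ell-4}\,dz>0 .
\]

For a probability measure $\mu$, put $\tilde\mu=P^\ell\mu$. The energy of $\mu$ is $\langle\tilde\mu,\mathcal R\tilde\mu\rangle$, and $\langle\tilde\mu,\mathcal Rg\rangle=1$. By Cauchy--Schwarz, the energy is least when $\tilde\mu$ is proportional to $g\sigma$. So $m$ is the normalization of $P^{-\ell}g$. For the Euclidean norm this is constant.
\end{proof}

\begin{lemma}\label{convex}
If $P_t$ is a smooth family and $(\zeta,u)\mapsto\log P_{\re\zeta}(u)$ is plurisubharmonic, then $\log\En(P_t)$ is convex in $t$.
\end{lemma}

\begin{proof}
Fix $t_0$ and write $\mu=\mu_{t_0}$. We first transport $\mu$ to $\mu_{\re\zeta}$ by a motion that is holomorphic in $\zeta$ to first order at $t_0$.

Solve $\Delta p_t=-\partial_tm_t$ on the sphere, with $\int p_t\,d\sigma=0$, and put $X_t=\nabla p_t/m_t$. Then $\partial_tm_t+\operatorname{div}(m_tX_t)=0$. As in Moser's argument \cite{Mo}, the flow $\Psi_t$ of $X_t$, started at time $t_0$, carries $\mu$ to $\mu_t$. Let $\mathrm iX_{t_0}$ be the field $X_{t_0}$ rotated through a right angle. Its flow $H_s$ preserves $\mu$, because a rotated gradient has zero divergence. So $\Phi_{t+\mathrm is}=\Psi_t\circ H_s$ satisfies
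\[
(\Phi_\zeta)_*\mu=\mu_{\re\zeta},\qquad\Phi_{t_0}=\mathrm{id},\qquad\partial_{\bar\zeta}\Phi_\zeta\big|_{\zeta=t_0}=0 .
\]
By the last property, $Y=\partial_\zeta\partial_{\bar\zeta}\Phi_\zeta|_{\zeta=t_0}$ transforms as a vector field under holomorphic changes of chart. It is therefore a smooth vector field on the sphere.

Put $G(\zeta,x,y)=G_{P_{\re\zeta}}(x,y)$ and $F(\zeta,x,y)=G(\zeta,\Phi_\zeta x,\Phi_\zeta y)$. Then
\[
e(\zeta):=\En(P_{\re\zeta})=\iint\exp F(\zeta,x,y)\,d\mu(x)\,d\mu(y).
\]
For $\zeta$ near $t_0$, the difference $F(\zeta,x,y)-F(t_0,x,y)$ and its first two derivatives in $\zeta,\bar\zeta$ are bounded uniformly in $x\ne y$. Indeed, near the diagonal the only term in question is, in a chart, the logarithm of $|(\Phi_\zeta x-\Phi_\zeta y)/(x-y)|$. This quotient is bounded away from zero and has bounded derivatives in $\zeta,\bar\zeta$. We may thus differentiate twice under the integral.

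Off the diagonal, $G$ is plurisubharmonic in $(\zeta,x,y)$, since $\log|[u,v]|$ is pluriharmonic there. At $\zeta=t_0$ the chain rule writes $F_{\zeta\bar\zeta}$ as the sum of two terms. The first is the Levi form of $G$ at the vector $(1,X_{t_0}(x),X_{t_0}(y))$, which is nonnegative. The second is the derivative of $G(t_0,\cdot,\cdot)$ along $(Y(x),Y(y))$. The integral of the second term against $\exp F\,d\mu\,d\mu$ is the first variation of the energy of $\mu$ under the flow of $Y$. It vanishes because $\mu$ is a minimizer. Hence, at $t_0$,
\[
e_{\zeta\bar\zeta}=\iint\big(|F_\zeta|^2+F_{\zeta\bar\zeta}\big)\exp F\,d\mu\,d\mu
\ge\iint|F_\zeta|^2\exp F\,d\mu\,d\mu\ge\frac{|e_\zeta|^2}{e}.
\]
Since $e$ depends only on $\re\zeta$, this says that $(\log e)''(t_0)\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{santalo}}
Let $J(v_1,v_2)=(-\bar v_2,\bar v_1)$. Then $[u,Jv]$ is the Hermitian product $\langle u,v\rangle$, and $|[Ju,Jv]|=|[u,v]|$. Put $P_0=P$ and $P_1=P'\circ J$. We have $\En(P_1)=\En(P')$ and $|\langle u,v\rangle|\le P_0(u)P_1(v)$.

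For $0<t<1$ let $P_t$ be the complex interpolation norm,
\[
P_t(u)=\inf\Big\{\max_{k=0,1}\ \sup_{\re\zeta=k}P_k(f(\zeta)):f(t)=u\Big\}.
\]
Here $f$ is bounded and continuous on the strip $0\le\re\zeta\le1$, and holomorphic inside. It is standard that $P_t\le P_0^{1-t}P_1^t$. The maximum principle for the bounded holomorphic function $\langle f(\zeta),f(1-\bar\zeta)\rangle$ shows that $P_{1/2}(u)\ge|u|$.

Calder\'on's duality theorem \cite[Section 4.5]{BL} says, in finite dimensions, that the dual of $P_t$ is the interpolation norm of the dual norms. So $P_{\re\zeta}(u)=\sup_\xi|\xi(\zeta)u|$, where $\xi$ runs over a uniformly bounded family of holomorphic maps from the strip to the dual space. It follows that $\log P_{\re\zeta}(u)$ is continuous and plurisubharmonic for $0<\re\zeta<1$ and $u\ne0$.

Average $P_{t+s}(Uu)$ against a smooth probability density in $(s,U)\in\R\times SU(2)$ concentrated near $(0,\mathrm{Id})$. This gives a smooth family of norms, because $SU(2)$ acts simply transitively on the unit sphere. Averaging preserves plurisubharmonicity of the logarithm, so Lemma~\ref{convex} applies to this family. As the density concentrates, the family converges to $P_t$ locally uniformly. The functional $\En$ is monotone and homogeneous of degree $2\ell$, so it is continuous under this convergence. Thus $\log\En(P_t)$ is convex on $(0,1)$.

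By Lemma~\ref{equil} and \eqref{round}, the Euclidean norm has energy $2/(2-\ell)$. Therefore, as $t\downarrow0$,
\[
\Big(\frac2{2-\ell}\Big)^2\le\En(P_{1/2})^2\le\En(P_t)\En(P_{1-t})\le(1+o(1))\,\En(P_0)\En(P_1).
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{plane}}
Identify $\R^2$ with $\C$. With the powers $\eta_i=(1+|x_i|^2)^{\ell/2}$ and the unit vectors $u_i=(1,x_i)/\sqrt{1+|x_i|^2}$, the load is
\begin{equation}\label{sphereload}
L=\max_{i\ne j}\ |[u_i,u_j]|^\ell\sum_{k\ne j}|[u_k,u_j]|^{-\ell}.
\end{equation}
Take $n$-point sets on the sphere that are asymptotically uniform and $cn^{-1/2}$-separated. Minimizers of the Riesz $3$-energy are an example \cite{BHS}. Rotate them so that they avoid $\infty$. By separation, the points within distance $\delta$ of $u_j$ contribute $O(n\delta^{2-\ell})$ to the sum in \eqref{sphereload}. By equidistribution and \eqref{round}, the whole sum is then $(1+o(1))\,2n/(2-\ell)$, uniformly in $j$. Since $|[u_i,u_j]|\le1$, this proves the upper bound.

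For the lower bound, take any network and set $K=L$ and $N_0=0$. Put $v_i=(1,x_i)/\sqrt{\rho_i}$. By \eqref{range}, $|[v_i,v_j]|\le1$ for all $i,j$. The definition of the ranges gives
\begin{equation}\label{identity}
nL=\sum_{i\ne j}\frac{\eta_i}{\eta_j}\,\frac{\rho_j^\ell}{|x_i-x_j|^\ell}.
\end{equation}
Pair the terms $(i,j)$ and $(j,i)$ and use the arithmetic--geometric mean inequality. We obtain $nL\ge\sum_{i\ne j}|[v_i,v_j]|^{-\ell}$.

Let $\delta=|[v_p,v_q]|$ be the largest bracket. Apply the linear map that sends $v_p$ to $(\sqrt\delta,0)$ and $v_q$ to $(0,\sqrt\delta)$. It preserves all $|[v_i,v_j]|$, and it moves every $v_i$ into the closed unit bidisc.

Now suppose that $L_n/n\to\alpha<\infty$ along a sequence of networks. A subsequence of the measures $\frac1n\sum_i\delta_{v_i}$ converges weakly to a probability measure $\mu$ on the bidisc, and $|[u,v]|\le1$ for $u,v$ in its support. Truncating the kernel and passing to the limit gives
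\[
\iint|[u,v]|^{-\ell}\,d\mu\,d\mu\le\alpha .
\]
In particular $\mu\{0\}=0$, and the support spans $\C^2$. Its closed absolutely convex hull is the unit ball of a norm $P$, and $|[u,v]|\le P(u)P(v)$ for all $u,v$. Since $P\le1$ on the support, projecting $\mu$ to $\C\mathbb P^1$ shows that $\En(P)\le\alpha$. Theorem~\ref{santalo} gives $\alpha\ge2/(2-\ell)$. \qed

\section{Proof of Theorem~\ref{line} by Hyperbolic Angles}\label{S6}

Put $h=\pi/n$, $m=\lfloor n/2\rfloor$, $s_k=\sin kh$ and $c=s_m$. By \eqref{sphereload}, the points $x_i=\tan((i-\frac{n+1}2)h)$ with powers $(1+x_i^2)^{\ell/2}$ have load $c^\ell\sum_{k=1}^{n-1}s_k^{-\ell}$. We show that no network does better.

\subsection{Fans}
A \emph{fan of length $n$} is a sequence $(v_i)_{i\in\Z}$ in $\R^2$ with $v_{i+n}=-v_i$ and $0<[v_i,v_j]\le1$ for $0<j-i<n$. Its $k$th \emph{mean} is the geometric mean of $[v_i,v_{i+k}]$ over $i=1,\dots,n$.

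Take a network with $x_1<\dots<x_n$, and set $K=L$ and $N_0=0$. By \eqref{range}, the vectors $v_i=(1,x_i)/\sqrt{\rho_i}$ extend to a fan. Its means $G_k$ satisfy $G_k=G_{n-k}$ and $G_0=0$. Group the terms of \eqref{identity} by $i-j$ modulo $n$, and apply the arithmetic--geometric mean inequality in each group. The powers cancel. With $g_k=\log(cG_k/s_k)$ for $0<k<n$, we get
\[
L\ge\sum_{k=1}^{n-1}G_k^{-\ell}\ge c^\ell\sum_{k=1}^{n-1}s_k^{-\ell}(1-\ell g_k).
\]
It is therefore enough to prove that
\begin{equation}\label{goal}
\sum_{k=1}^{n-1}s_k^{-\ell}g_k\le0 .
\end{equation}

\begin{lemma}\label{angles}
Let $(w_i)$ be a fan of length $2N$ with means $\Gamma_q$. There are numbers $e_1,\dots,e_{N-1}$ such that $\theta_q=\frac{q\pi}{2N}-e_q$ lies in $(0,\pi/2)$ and
\[
\Gamma_q\le\sin\theta_q,\qquad e_{N-q}=-e_q,\qquad e_{p+q}\le e_p+e_q\quad(p+q<N).
\]
\end{lemma}

\begin{proof}
The lines $\R w_i$ are $2N$ cyclically ordered points of $\R\mathbb P^1$, the boundary of the hyperbolic plane. Let $\mathfrak g_i$ be the geodesic directed from point $i+N$ to point $i$. For $0<j-i<N$, the geodesics $\mathfrak g_i$ and $\mathfrak g_j$ cross at an angle $2\theta_{ij}\in(0,\pi)$. Moving the crossing point to the centre of the disc model preserves cross-ratios, and shows that
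\begin{equation}\label{cross}
\sin^2\theta_{ij}=\frac{[w_i,w_j]\,[w_{i+N},w_{j+N}]}{[w_i,w_{i+N}]\,[w_j,w_{j+N}]},
\qquad\theta_{ij}+\theta_{j,i+N}=\frac\pi2 .
\end{equation}
For $i<j<k<i+N$, the three geodesics are either concurrent or bound a triangle with interior angles $2\theta_{ij}$, $2\theta_{jk}$ and $\pi-2\theta_{ik}$. A hyperbolic triangle has angle sum less than $\pi$. So in both cases $\theta_{ij}+\theta_{jk}\le\theta_{ik}$.

Let $\theta_q$ be the average of $\theta_{i,i+q}$ over $i=1,\dots,2N$. Averaging the relations above gives the two statements about $e_q$. By \eqref{cross} and the concavity of $\log\sin$, we have $\Gamma_q\le\Gamma_q/\Gamma_N\le\sin\theta_q$.
\end{proof}

We use two elementary facts about a finite sequence $b_1,b_2,\dots$ with partial sums $S_r$.
\begin{itemize}
\item[(a)] If $b$ is subadditive, then $S_r/(r(r+1))$ is nonincreasing. Indeed, summing $b_{r+1}\le b_p+b_{r+1-p}$ over $p\le r$ gives $rb_{r+1}\le2S_r$.
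\item[(b)] If all $S_r\ge0$, then $\sum_k\alpha_kb_k\ge0$ for every nonnegative nonincreasing sequence $\alpha$. This is summation by parts.
\end{itemize}

\subsection{Even $n$}
Here $c=1$ and $g_m\le0$, which settles $n=2$. For $n\ge4$ apply Lemma~\ref{angles} to $(v_i)$, with $N=m$. The $e_k$ sum to zero, so by (a) all their partial sums are nonnegative. Concavity of $\log\sin$ gives $g_k\le-e_k\cot kh$ for $k<m$. By (b), $\sum_{k<m}s_k^{-\ell}g_k\le0$. Since $g_k=g_{n-k}$, this proves \eqref{goal}.

\subsection{Odd $n$}
Now $n=2m+1$ and $c=\cos(h/2)$. By symmetry it suffices to show that $\sum_{k\le m}s_k^{-\ell}g_k\le0$. The sequence $W_k=s_k^{-\ell-1}$ is convex on $1\le k\le n-1$ and decreasing on $1\le k\le m$.

The vectors $w_{2i}=v_i$ and $w_{2i+1}=(v_i+v_{i+1})/2$ form a fan of length $2n$. Apply Lemma~\ref{angles} to it, with $N=n$. The geometric mean is superadditive, so
\begin{align}
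G_k\,\frac{G_{k-1}+2G_k+G_{k+1}}4&\le\Gamma_{2k}^2\le\sin^2(kh-e_{2k}),&&1\le k\le m,\label{ev}\\
\frac{G_k+G_{k+1}}2&\le\Gamma_{2k+1}\le\sin\big((k+\tfrac12)h-e_{2k+1}\big),&&0\le k<m.\label{od}
\end{align}
Let $S_r=e_2+e_4+\dots+e_{2r}$, with $S_0=0$. Fact (a) applies to these sums.

\medskip
\noindent\emph{Case 1: $S_m\ge0$.} Then all $S_r\ge0$. We first show, as in \cite{Og}, that $g_k\ge g_1$ for all $k$. The Pl\"ucker relation for the indices $i,\,i+1,\,i+k,\,i+k+1$ and superadditivity give
\[
G_k^2\ge G_1^2+G_{k-1}G_{k+1},\qquad\text{while}\qquad s_k^2=s_1^2+s_{k-1}s_{k+1}.
\]
Let $t=\min_{0<k<n}G_k/s_k$. At a minimizing index these relations give $t^2s_1^2\ge G_1^2$, as required. Thus $u_k=s_k(g_k-g_1)\ge0$. We have $u_1=u_{n-1}=0$, and we set $u_0=u_n=0$.

The weights $s_{k-1},2s_k,s_{k+1}$ sum to $4c^2s_k$. By the weighted arithmetic--geometric mean inequality, the left side of \eqref{ev} is at least $s_k^2\exp(2g_k+R_k)$, where
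\[
R_k=\frac{u_{k-1}-2u_k\cos h+u_{k+1}}{4c^2s_k}.
\]
So $g_k+R_k/2\le-e_{2k}\cot kh$, and (b) gives $\sum_{k\le m}s_k^{-\ell}(g_k+R_k/2)\le0$. On the other hand $R_k=R_{n-k}$, and hence
\[
8c^2\sum_{k\le m}s_k^{-\ell}R_k\ge\sum_{k=1}^{n-1}W_k(u_{k-1}-2u_k+u_{k+1})
=\sum_{k=2}^{n-2}u_k(W_{k-1}-2W_k+W_{k+1})\ge0 .
\]
This proves \eqref{goal} in Case 1.

\medskip
\noindent\emph{Case 2: $S_m<0$.} By (a), $S_r\ge S_m$ for $0\le r\le m$. Since $e_{2k+1}=-e_{2(m-k)}$,
\[
e_1+e_3+\dots+e_{2r+1}=S_{m-r-1}-S_m\ge0\qquad(0\le r<m).
\]
Put $y_k=cG_k-s_k$. Then $y_0=0$, $y_m\le0$, and $y_k\ge s_kg_k$ for $1\le k\le m$. We have $s_k+s_{k+1}=2c\sin((k+\frac12)h)$, so \eqref{od} and the concavity of the sine give
\[
y_k+y_{k+1}\le-2c\,e_{2k+1}\cos\big((k+\tfrac12)h\big)\qquad(0\le k<m).
\]
Define $\beta_m=W_m/2$ and $\beta_{k-1}=W_k-\beta_k$ for $k=m,\dots,1$. The differences $\Delta_k=\beta_{k-1}-\beta_k$ satisfy $\Delta_m=0$ and $\Delta_k+\Delta_{k+1}=W_k-W_{k+1}$ for $k<m$. So $\Delta_k$ is an alternating sum of a nonnegative nonincreasing sequence, and $\Delta_k\ge0$. Thus $\beta$ is positive and nonincreasing. By (b),
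\[
\sum_{k=1}^ms_k^{-\ell}g_k\le\sum_{k=1}^mW_ky_k=\sum_{k=0}^{m-1}\beta_k(y_k+y_{k+1})+\beta_my_m\le0 .
\]
This proves \eqref{goal} and completes the proof of Theorem~\ref{line}. \qed

\section{Proof of Corollary~\ref{clique} and Corollary~\ref{poisson}}\label{S7}

\noindent{\bf Proof of Corollary~\ref{clique}.}
The largest clique size lies between $\max\{n:K_n<K\}$ and $\max\{n:K_n\le K\}$, and similarly for equal powers. Invert Theorems~\ref{short} and \ref{plane}, using $V_2=\omega_2=\pi$ and $V_2^{=}=\pi(2\log2-1)$. \qed

\medskip
\noindent{\bf Proof of Corollary~\ref{poisson}.}
The constants below are positive and depend only on $d$, $\ell$ and the mean power. By Theorem~\ref{links}(i) and \eqref{M}, every realization with $n$ devices has $|E|\le c_1K^{d/\ell}n$. In particular $\lambda a_\lambda\le2c_1K^{d/\ell}$.

For the reverse bound, add two devices $x,y$ to the Poisson process, with $|x-y|\le\delta K^{1/\ell}\lambda^{-1/d}$. With probability at least $e^{-2\omega_d}$, no Poisson point lies within $\lambda^{-1/d}$ of either. The points outside these two balls are independent of that event. Since $\ell>d$, they create expected interference $O(\lambda^{\ell/d})$ at $x$ and at $y$. By Markov's inequality, the following has probability at least $c_2$: both added powers are at least $1$, and the Poisson interference $I'$ at each of $x,y$ is at most $c_3\lambda^{\ell/d}$.

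A signal of strength $S$ between $x$ and $y$ is received when $(K-1)S\ge N_0/\gamma+I'$. On the event above, the left side is at least $\frac12\delta^{-\ell}\lambda^{\ell/d}$ and the right side is at most $(1+c_3)\lambda^{\ell/d}$. So $x$ and $y$ are linked if $\delta$ is a small constant. Since $K^{1/\ell}\lambda^{-1/d}\le1$, the Mecke formula gives $\mathbb E|E|\ge c_4\lambda K^{d/\ell}$. Therefore
\[
\|U_2^\lambda\|=\frac{|E|}{\mathbb E|E|}\le\frac{c_1}{c_4}\,\frac n\lambda=A\|U_1^\lambda\|,\qquad A=c_1/c_4 .
\]
The set $\{\|\nu\|>A\|\mu\|\}$ is open and has probability zero for every $\lambda$. The large deviation lower bound forces the rate function to be infinite on it. \qed

\section{Conclusion}\label{S8}

For $\ell>d$, no choice of positions and powers raises the mean degree of an SINR network above order $K^{d/\ell}$, and the Poisson networks of Corollary~\ref{poisson} already reach this order. For complete networks we have found the least load exactly on the line, and asymptotically when $d=2$ or $\ell\ge d$.

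Two constants remain undetermined. The first is the sharp constant for the mean degree, which Theorem~\ref{links} fixes within a factor of $4$ whenever $\ell\ge d$ and $\Lambda=C_{\ell,d}$. The second is the constant for complete networks when $d\ge3$ and $\ell<d$. There the degree bound and a cubic grid give $K_n\asymp n$, but the proof of Lemma~\ref{convex} relies on the complex structure of the two-dimensional sphere.

\begin{thebibliography}{99}

\bibitem{Ba} Ball, K. (1986). Isometric problems in $\ell_p$ and sections of convex sets. Ph.D. thesis, Cambridge.

\bibitem{BL} Bergh, J. and L\"ofstr\"om, J. (1976). \emph{Interpolation Spaces: An Introduction.} Springer.

\bibitem{Be} Berndtsson, B. (1998). Prekopa's theorem and Kiselman's minimum principle for plurisubharmonic functions. \emph{Math. Ann.} 312.

\bibitem{BHS} Borodachov, S. V., Hardin, D. P. and Saff, E. B. (2019). \emph{Discrete Energy on Rectifiable Sets.} Springer.

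\bibitem{Ch} Chen, T. (2018). On a geometric inequality related to fractional integration. \emph{J. Fourier Anal. Appl.} 24.

\bibitem{CL} Clark, C. and Laugesen, R. S. (2026). Brunn--Minkowski inequalities for Riesz capacity in all dimensions. arXiv:2611.19258.

\bibitem{CKMRV} Cohn, H., Kumar, A., Miller, S. D., Radchenko, D. and Viazovska, M. (2022). Universal optimality of the $E_8$ and Leech lattices and interpolation formulas. \emph{Ann. of Math.} 196.

\bibitem{CE} Cordero-Erausquin, D. (2002). Santal\'o's inequality on $\C^n$ by complex interpolation. \emph{C. R. Math. Acad. Sci. Paris} 334.

\bibitem{DBT} Dousse, O., Baccelli, F. and Thiran, P. (2005). Impact of interferences on connectivity in ad hoc networks. \emph{IEEE/ACM Trans. Networking} 13.

\bibitem{Du} Dubuc, S. (1977). Crit\`eres de convexit\'e et in\'egalit\'es int\'egrales. \emph{Ann. Inst. Fourier} 27.

\bibitem{Ga} Gardner, R. J. (2002). The Brunn--Minkowski inequality. \emph{Bull. Amer. Math. Soc.} 39.

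\bibitem{GK} Gupta, P. and Kumar, P. R. (2000). The capacity of wireless networks. \emph{IEEE Trans. Inform. Theory} 46.

\bibitem{HS} Hardin, D. P. and Saff, E. B. (2005). Minimal Riesz energy point configurations for rectifiable $d$-dimensional manifolds. \emph{Adv. Math.} 193.

\bibitem{Ke} Kesselheim, T. (2011). A constant-factor approximation for wireless capacity maximization with power control in the SINR model. \emph{Proc. SODA}; arXiv:1007.1611.

\bibitem{La} Landkof, N. S. (1972). \emph{Foundations of Modern Potential Theory.} Springer.

\bibitem{Mo} Moser, J. (1965). On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.} 120.

\bibitem{NR} Novaga, M. and Ruffini, B. (2015). Brunn--Minkowski inequality for the 1-Riesz capacity and level set convexity for the 1/2-Laplacian. \emph{J. Convex Anal.} 22.

\bibitem{Og} Ogranovich, V. (2020). The regular polygon minimizes the ratio of Pl\"ucker coordinates on the positive Grassmannian. arXiv:2005.00185.

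\bibitem{OA} OpenAI (2026). Universal optimality of the triangular lattice. Preprint, github.com/openai/math.

\bibitem{SAAD} Sakyi-Yeboah, E., Andam, P. S., Asiedu, L. and Doku-Amponsah, K. (2020). Large deviations, Sharron-McMillan-Breiman theorem for super-critical telecommunication networks. arXiv:2011.04479.

\bibitem{To} T\'obi\'as, A. (2018). Signal to interference ratio percolation for Cox point processes. arXiv:1808.09857.

\end{thebibliography}
\end{document}
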